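\documentclass[runningheads,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\bac}{\setminus}
\newcommand{\seb}{\subseteq}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cW}{{\cal W}}

\begin{document}

\mainmatter

\title{On the Cost of Translating Regular Games\\into Simple Games, Coalition by Coalition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Polym\'eris and Riquelme reduced the decisive problem for simple games to the decisive problem for regular games given by their shift-minimal winning coalitions. Their reduction replaces each listed coalition on its own and adds a padding that does not depend on the game. We prove that every reduction of this form in the opposite direction is exponential. For all large $n$, it sends some decisive regular game with $n$ players and at most $2n$ shift-minimal winning coalitions to a simple game with $2^{\Omega(n)}$ minimal winning coalitions outside the padding. The number of new players, the size of the padding and the running time are unrestricted, and the bound is tight up to the constant in the exponent. An exponential bound also holds for reductions of this form from duality over $\{0,1,2\}^d$ to hypergraph duality. Reductions that inspect their input as a whole are not covered.
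\end{abstract}

%----------------------------------
\section{Introduction}

A {\em simple game} describes a voting body by saying which coalitions of its players win. The game is {\em decisive} if, however the players split into two camps, exactly one camp wins. It is {\em regular} if the players are ranked, and a winning coalition still wins when one of its members gives way to a player of higher rank. A simple game is specified by its minimal winning coalitions. For a regular game the {\em shift-minimal} ones are enough, and these can be exponentially fewer. The {\em decisive problem} asks whether a game specified in one of these ways is decisive.

In \cite[Theorem~3]{PR13}, Polym\'eris and Riquelme showed that the second version of the problem is at least as hard as the first. They double the players, replace each minimal winning coalition by a single new coalition, and add a short list that is the same for all games. They conclude that the regular structure is at least as ``eloquent'' as the Boolean one. The natural improvement would be a construction of the same kind in the other direction, which would make the two structures equivalent.

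The known algorithms give no reason to doubt such a converse. For simple games the problem is quasi-polynomial \cite{FK96}. The same holds for duality over products of chains \cite{BEGKM02}, and over distributive lattices given by their join-irreducible elements \cite{Elb20}. The shift order is such a lattice, so the problem for regular games is quasi-polynomial too. These extensions, however, adapt the Boolean algorithms to the new setting instead of reducing to them. For hypergraphs the running time has recently been lowered to $N^{O(\sqrt{\log N/\log\log N})}$ \cite{EGR26}, while polynomial time has been excluded under the Exponential Time Hypothesis \cite{KKW26}. A polynomial converse would carry every such algorithm over to regular games.

We will prove that there is no polynomial converse of that kind. Call a reduction a {\em translation} if it replaces each shift-minimal winning coalition, independently of the others, by a family of coalitions, and then adds a fixed padding. We show that, for large $n$, every translation sends some decisive regular game with $n$ players and at most $2n$ shift-minimal winning coalitions to a game with at least $2^{cn}$ minimal winning coalitions, where $c>0$ is an absolute constant. The padding is not counted, and the translation only has to be correct on proper games. With the same accounting $2^n$ coalitions always suffice. The result is unconditional, and it concerns translations only.

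The closest earlier work that we know, besides \cite{PR13}, is that of Nourine and Petit \cite{NP12,NP16}. They use convex embeddings to give sufficient conditions for reducing dualization over a poset to the Boolean case. We know of no earlier lower bound that allows an element to be replaced by an arbitrary family. The exponential gap between shift-minimal winning and shift-maximal losing coalitions \cite{KKZ13,PR13} is a different matter, since in a decisive game these two families have the same size. Two ingredients of our proof are borrowed. The lexicographic paddings are modelled on that of \cite{PR13}, and the sampling step in Lemma~\ref{lem-sep} comes from direct product testing \cite{DG08,IKW12}.

In Section 2 we define translations and give the upper bounds. In Section 3 we place the grid $\{0,1,2\}^d$ inside the shift order. In Section 4 we show that a cheap translation yields a monotone map onto a large part of such a grid, with few minimal and maximal preimages. In Section 5 we prove that no such map exists, and deduce the lower bound. Section 6 discusses the result.

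%----------------------------------
\section{Hypergraphs, games and translations}

We follow the notation of \cite{PR13}, and write $[d]:=\{1,\ldots,d\}$.

\begin{definition}
A {\em hypergraph} over a finite set $B$ is a family $\cH\seb\cP(B)$. We write $\nu(\cH)$ for the family of all supersets of members of $\cH$, and $\mu(\cH)$ for the family of minimal members of $\cH$.

The simple game $(B,\nu(\cH))$ is {\em proper} if for each $Y\seb B$ at most one of $Y$ and $B\bac Y$ is in $\nu(\cH)$; that is, if any two members of $\cH$, distinct or not, intersect. It is {\em strong} if at least one of $Y$ and $B\bac Y$ always is in $\nu(\cH)$, and {\em decisive} if it is both proper and strong.
\end{definition}

\begin{definition}
Let $A:=\{n,\ldots,1\}$. We write coalitions $X\seb A$ as incidence vectors, beginning with the strongest player $n$. The {\em shift order} is defined by $X\seb'Z$ iff every prefix of $X$ has at most as many ones as the same prefix of $Z$. Complementation reverses this order.

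The operators $\nu'$ and $\mu'$ are defined like $\nu$ and $\mu$, with $\seb'$ in place of $\seb$. The {\em regular games} are the games $(A,\nu'(\cH))$, and $\mu'(\cH)$ is the family of their {\em shift-minimal winning coalitions}. We call $\cH$ {\em irredundant} if $\mu'(\cH)=\cH$.
\end{definition}

\begin{definition}\label{def-tr}
A {\em translation for $n$ players} consists of a finite set $B$, a hypergraph $\cG$ over $B$ called the {\em padding}, and a hypergraph $T(X)$ over $B$ for each $X\seb A$. Put $T(\cH):=\bigcup_{X\in\cH}T(X)$. We demand, for each irredundant $\cH$ such that $(A,\nu'(\cH))$ is proper, that
\[
(A,\nu'(\cH))\mbox{ is decisive \quad iff \quad}(B,\nu(T(\cH)\cup\cG))\mbox{ is decisive.}
\]
The {\em cost} of the translation is the maximum of $|\mu(T(\cH)\cup\cG)\bac\cG|$ over the irredundant $\cH$ with $|\cH|\le 2n$ for which $(A,\nu'(\cH))$ is decisive.
\end{definition}

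Nothing is assumed about $|B|$, about $|\cG|$, or about the time needed to compute $T$.

\begin{example}
The reduction of \cite{PR13} has this form, with the two orders exchanged. It rewrites each $1$ as $10$ and each $0$ as $01$, so every coalition is replaced by just one. For the majority game of three players it gives the following.

\begin{flushleft}
\begin{tabular}{|c|c|c|}\hline
$\cH$ & $T(\cH)$ & padding\\\hline
$011$ & $01\,10\,10$ & $11\,00\,00$\\
$101$ & $10\,01\,10$ & $01\,11\,00$\\
$110$ & $10\,10\,01$ & $01\,01\,11$\\\hline
\end{tabular}
\end{flushleft}
\end{example}

\begin{lemma}\label{lem-up}
For every $n$ there is a translation of cost at most $2^n$.
\end{lemma}

\begin{proof}
Let $B:=A\times\{0,1\}$, seen as a sequence of $n$ pairs. For $Z\seb A$ let $Y_Z:=\{(a,1);a\in Z\}\cup\{(a,0);a\notin Z\}$, so that $B\bac Y_Z=Y_{A\bac Z}$. Any other $Y\seb B$ has a first pair in which it does not have exactly one member. Put $Y$ in $\cG$ if it has two members there. Then $\nu(\cG)=\cG$, every proper superset of a set $Y_Z$ is in $\cG$, and if $Y$ is not of the form $Y_Z$ then exactly one of $Y$ and $B\bac Y$ is in $\cG$. With $T(X):=\{Y_Z;X\seb'Z\}$ we get $\nu(T(\cH)\cup\cG)=\cG\cup\{Y_Z;Z\in\nu'(\cH)\}$, and the claim follows. \qed
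\end{proof}

The two halves of decisiveness, taken separately, are much cheaper.

\begin{lemma}\label{lem-halves}
There are $B,\cG,T$ with $|T(X)|=2$ for all $X$ such that, for every $\cH$, the game $(A,\nu'(\cH))$ is proper iff $(B,\nu(T(\cH)\cup\cG))$ is proper. The same statement holds with ``strong'' in place of ``proper''.
\end{lemma}

\begin{proof}
Let $P:=\{(j,h);1\le h\le j\le n\}$, and let $\eta(X)$ consist of the $(j,h)$ such that $X$ contains at least $h$ of the $j$ strongest players. Then $X\seb'Z$ iff $\eta(X)\seb\eta(Z)$. Let $u,v$ be two new players.

For properness take $B:=P\cup\{u,v\}$ and $\cG:=\emptyset$, and let $T(X)$ consist of $\{u\}\cup\eta(X)$ and $\{v\}\cup(P\bac\eta(A\bac X))$. Then $T(\cH)$ has two disjoint members iff $X\seb'A\bac X'$ for some $X,X'\in\cH$; that is, iff the regular game is not proper.

For strongness add a disjoint copy $\bar P$ of $P$, with the corresponding map $\bar\eta$. Let $T(X)$ consist of $\{u\}\cup\eta(X)$ and $\{u\}\cup\bar\eta(X)$. Let $\cG$ consist of $\{u,v\}$ and of the sets $\{v\}\cup K$ such that $K\seb P\cup\bar P$ meets $\eta(Z)\cup\bar\eta(A\bac Z)$ for every $Z\seb A$. Two complementary losing coalitions must separate $u$ from $v$. The one containing $v$ loses iff the other one contains some $\eta(Z)\cup\bar\eta(A\bac Z)$. So they exist iff for some $Z$ this set contains no $\eta(X)$ and no $\bar\eta(X)$ with $X\in\cH$; that is, iff some $Z$ and $A\bac Z$ both lose in the regular game. \qed
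\end{proof}

%----------------------------------
\section{Ternary grids inside regular games}

Let $L_d:=\{0,1,2\}^d$, ordered coordinatewise, where $d\ge2$. We call its elements {\em words}.

\begin{definition}
A {\em cone} is either an {\em upper cone} $\up a:=\{z\in L_d;z\ge a\}$ with $a\ne0\ldots0$, or a {\em lower cone} $\dn b:=\{z\in L_d;z\le b\}$ with $b\ne2\ldots2$. The word $a$ or $b$ is its {\em apex}. Words shorter than $d$ are filled up with $0$'s after $\up$, and with $2$'s after $\dn$. The {\em elementary} cones are $[z_i\ge1]$, $[z_i\ge2]$, $[z_i\le0]$ and $[z_i\le1]$, for $i\in[d]$.

Let $F$ be an upward closed set with $\emptyset\ne F\ne L_d$. Its {\em dual family} consists of the cones $\up a$ with $a$ minimal in $F$, and the cones $\dn b$ with $b$ maximal in $L_d\bac F$. A dual family is {\em small} if it has at most $2d$ cones. Two cones are {\em compatible} if some dual family contains both.

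For a word $x$ of length less than $d$, let
\[
\cH_x:=\{\up x_1\ldots x_{i-1}(x_i+1);\,x_i\le1\}\cup\{\dn x_1\ldots x_{i-1}(x_i-1);\,x_i\ge1\}.
\]
\end{definition}

\begin{lemma}\label{lem-cones}
\begin{enumerate}
\item Two cones with incomparable apexes are compatible.
\item For each word $x$ of length less than $d$, the family $\cH_x\cup\{\up x1,\dn x0\}$ is a small dual family.
\item The cone $\up a$ forms a small dual family together with the cones $[z_i\le a_i-1]$ for $a_i\ge1$. So does $\dn b$ together with the cones $[z_i\ge b_i+1]$ for $b_i\le1$. We call this the {\em own family} of $\up a$ or $\dn b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For two upper cones take their union as $F$, and for two lower cones the complement of their union. For $\up a$ and $\dn b$ take $F:=\up a\cup\{z;z>b\}$.

(2) Let $F$ consist of the words whose prefix of length $|x|+1$ is lexicographically at least $x1$. It is upward closed, it is the union of the listed upper cones, and its complement is the union of the listed lower cones. The upper cones are given by words of different lengths. Of two such words, the shorter one is greater in its last position, and the longer one is nonzero in its own last position. So their apexes are incomparable. The lower cones are symmetric.

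(3) Take $F:=\up a$, respectively $F:=L_d\bac\dn b$. \qed
\end{proof}

\begin{definition}\label{def-hat}
Let $n\ge13$, $d:=\lfloor(n-7)/3\rfloor$ and $s:=d+2$. Let $A_0$ be the set of the $3s+1$ strongest players, seen as a {\em leader} followed by $s$ triples. For $z\in L_s$ let $X(z)\seb A_0$ consist of the leader and of $001$, $010$ or $100$ in the $j$-th triple, according as $z_j$ is $0$, $1$ or $2$. Then $X(z)\seb'X(z')$ iff $z\le z'$. For $j\in[s]$ let
\[
G_j:=1\,(001)^{j-1}\,011\,0\ldots0,\qquad G'_j:=0\,(011)^{j-1}\,111\,0\ldots0,
\]
and let $\cG':=\mu'(\{G_j,G'_j;j\in[s]\})$. For a family $\cH$ of cones of $L_d$ put
\[
\hat\cH:=\{X(a00);\up a\in\cH\}\cup\{A_0\bac X(b22);\dn b\in\cH\}\cup\cG',
\]
where $a$ and $b$ are the apexes, written in full length $d$.
\end{definition}

\begin{example}
To keep the table small, we apply the same formulas with $d=1$ and $n=10$. The dual family $\{\up1,\dn0\}$ gives the decisive regular game below. The coalition $G_1$ is absent because $G'_1\seb'G_1$.

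\begin{flushleft}
\begin{tabular}{|l|l|}\hline
$\up1$ & $1\;010\;001\;001$\\
$\dn0$ & $0\;110\;011\;011$\\\hline
$G_2$  & $1\;001\;011\;000$\\
$G_3$  & $1\;001\;001\;011$\\
$G'_1$ & $0\;111\;000\;000$\\
$G'_2$ & $0\;011\;111\;000$\\
$G'_3$ & $0\;011\;011\;111$\\\hline
\end{tabular}
\end{flushleft}
\end{example}

\begin{lemma}\label{lem-hat}
Let $\cH$ be a subfamily of a dual family. Then $\hat\cH$ is irredundant and $(A,\nu'(\hat\cH))$ is proper. This game is decisive iff $\cH$ is the whole dual family.
\end{lemma}

\begin{proof}
Players outside $A_0$ have no effect on membership in $\nu'(\hat\cH)$, so assume $A=A_0$. For $0\le j\le s$ let $c_j(X)$ count the members of $X$ among the leader and the first $j$ triples. The {\em reference sequence} of $X$ is $(1,2,3,\ldots)$ if $X$ contains the leader, and $(0,2,4,\ldots)$ otherwise. The coalitions for which $c(X)$ equals the reference sequence form the families $\cS:=\{X(z);z\in L_s\}$ and $\neg\cS:=\{A\bac X(z);z\in L_s\}$. Let $\cW_0$ consist of those for which $c(X)$ is lexicographically greater. Since $c_j(A\bac X)=1+3j-c_j(X)$, for $X\notin\cS\cup\neg\cS$ exactly one of $X$ and $A\bac X$ is in $\cW_0$.

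We claim that if $X\in\cW_0\cup\cS\cup\neg\cS$ and $X\seb'Z$, then $Z\in\cW_0$, unless $X$ and $Z$ are both in $\cS$ or both in $\neg\cS$. We have $c(Z)\ge c(X)$ coordinatewise, so this is clear if $X$ and $Z$ agree on the leader. Otherwise only $Z$ contains the leader. Then $c_1(X)\ge3$, or else $c_1(X)=2$ and $c_2(X)\ge4$. In both cases $c(Z)$ lexicographically exceeds $(1,2,3,\ldots)$, which proves the claim.

All $G_j$ and $G'_j$ are in $\cW_0$. Each $X\in\cW_0$ lies above $G_j$ or $G'_j$, where $j$ is the first index at which $c(X)$ leaves its reference sequence. So $\cW_0=\nu'(\cG')$, and by the claim $\nu'(\hat\cH)$ consists of
\begin{itemize}
\item the members of $\cW_0$,
\item the $X(z)$ such that $z_1\ldots z_d$ is in an upper cone of $\cH$, and
\item the $A\bac X(z)$ such that $z_1\ldots z_d$ is in a lower cone of $\cH$.
\end{itemize}
The upper cones of a dual family are disjoint from its lower cones, so the game is proper. It is strong iff $\cH$ covers $L_d$. This happens iff no cone is missing, because in a dual family each apex lies only in its own cone.

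By the claim, the coalitions that come from cones are pairwise incomparable, and none of them lies above a member of $\cG'$. It remains to see that none lies below such a member. Note that $|G_j|=j+2$ and $|G'_j|=2j+1$. The coalition $X(a00)$ contains the leader and has $s+1$ members. So it could only lie below $G_j$ with $j\ge d+1$, which forces $a=0\ldots0$. The coalition $A\bac X(b22)$ has $2s>s+2$ members. So it could only lie below $G'_s$, which forces $b=2\ldots2$. Both apexes are excluded. \qed
\end{proof}

\begin{definition}\label{def-grid}
A {\em translation of $L_d$} consists of a finite set $B$, a padding $\cG$ over $B$, and a hypergraph $T(e)$ over $B$ for each cone $e$. We demand, for each subfamily $\cH$ of a dual family, that the game $(B,\nu(T(\cH)\cup\cG))$ is decisive iff $\cH$ is the whole dual family. We call this game the {\em image} of $\cH$. The {\em cost} is the maximum of $|\mu(T(\cH)\cup\cG)\bac\cG|$ over the small dual families $\cH$.
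\end{definition}

If $\cH$ is small then $|\hat\cH|\le2d+2s\le2n$. So, moving $T(\cG')$ into the padding, Lemma~\ref{lem-hat} gives the following.

\begin{corollary}\label{cor-grid}
Every translation for $n\ge13$ players yields a translation of $L_d$, where $d=\lfloor(n-7)/3\rfloor$, of no greater cost.
\end{corollary}

%----------------------------------
\section{From translations to monotone maps}

\begin{definition}
A monotone map $\varphi:\cP(B)\to L_m$ is {\em $S$-economic} if it takes at least $3^m/S$ values and, for each $a\in L_m$, the family $\{Y;\varphi(Y)\ge a\}$ has at most $S$ minimal members and the family $\{Y;\varphi(Y)\le a\}$ has at most $S$ maximal members.
\end{definition}

Our aim in this section is to extract such a map from a translation. This needs some care, because the translation is only known to be correct on irredundant, proper inputs. Fix a translation of $L_d$ of cost at most $S$, where $S\ge1$, and let $\ell$ be the least integer with $2^\ell>S$.

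\begin{definition}
A cone $e$ {\em accepts} $Y\seb B$ if $Y\in\nu(T(e))$, and {\em rejects} $Y$ if it accepts $B\bac Y$. In either case it {\em decides} $Y$. The coalition $Y$ is {\em free} if neither $Y$ nor $B\bac Y$ is in $\nu(\cG)$. Given a small dual family $\cH$, the {\em witnesses} of $e\in\cH$ in $\cH$ are the members of $T(e)$ that belong to $\mu(T(\cH)\cup\cG)\bac\cG$. There are at most $S$ of them.
\end{definition}

Acceptance passes to supersets, and rejection to subsets.

\begin{lemma}\label{lem-facts}
\begin{enumerate}
\item If $e$ accepts $Y$ and $e'$ rejects $Y$, then $e$ and $e'$ are not compatible.
\item If $Y$ is accepted by some cone, and is also rejected by some cone or contained in a free coalition, then $Y$ is free.
\item Every dual family has a cone that decides a given free coalition.
\item If $Y$ is free, and $e$ is the only cone of a small dual family $\cH$ that accepts $Y$, then $Y$ contains a witness of $e$ in $\cH$.
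\item For each word $x$ of length less than $d$, some free coalition is decided by no cone of $\cH_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (1) and (2) hold because the image of a dual family is proper and every cone belongs to a dual family. Statement (3) holds because this image is strong. In (4), a minimal winning coalition of the image of $\cH$ contained in $Y$ can only come from $T(e)$. For (5), Lemma~\ref{lem-cones}(2) shows that the image of $\cH_x$ is proper but not decisive. So it has two complementary losing coalitions. \qed
\end{proof}

Given a word $\xi$ of length at most $d$, we say that $[z_i\ge v]$ {\em misses} $\xi$ if $i\le|\xi|$ and $\xi_i<v$, and that $[z_i\le v]$ misses $\xi$ if $i\le|\xi|$ and $\xi_i>v$.

\begin{lemma}\label{lem-point}
For each word $\xi$ that begins with $11$ and has length at most $d-\ell-2$, there is a free coalition $Y(\xi)$ that is decided by no elementary cone missing $\xi$.
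\end{lemma}

\begin{proof}
For each $\beta\in\{0,1\}^\ell$, Lemma~\ref{lem-facts}(5) gives a free $Y_\beta$ that no cone of $\cH_{\xi1\beta}$ decides. This family contains all the cones of the small dual family $\cH_\xi\cup\{\up\xi1,\dn\xi0\}$ except $\up\xi1$. So $\up\xi1$ decides $Y_\beta$. Replacing $Y_\beta$ by its complement if necessary, we may assume that $\up\xi1$ accepts it. Then $Y_\beta$ contains a witness of $\up\xi1$ in that dual family.

Since $2^\ell>S$, two different words $\beta,\beta'$ give the same witness $t$, which is free by Lemma~\ref{lem-facts}(2). Let $\gamma$ be their longest common prefix, and put $x:=\xi1\gamma$. The dual family $\cH_x\cup\{\up x1,\dn x0\}$ is contained in $\cH_{\xi1\beta}\cup\cH_{\xi1\beta'}$. As $t\seb Y_\beta\cap Y_{\beta'}$, none of its cones accepts $t$. So one of them, $e$, rejects $t$. The cones of $\cH_\xi$ are compatible with $\up\xi1$, which accepts $t$. Hence $e\notin\cH_\xi$, and the apex of $e$ begins with $\xi$.

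The apex of an elementary cone missing $\xi$ is incomparable with every word that begins with $\xi$. To see this, compare the two words at the coordinate $i$ of the cone, and at a coordinate $j\in\{1,2\}\bac\{i\}$. So such a cone is compatible with both $\up\xi1$ and $e$, and it can neither reject nor accept $t$. Take $Y(\xi):=t$. \qed
\end{proof}

\begin{lemma}\label{lem-map}
If $m:=d-3\ell-4$ is positive, then there is a $(2\ell S^2)$-economic map onto a subset of $L_m$.
\end{lemma}

\begin{proof}
We use the words $\xi=11\zeta\beta$ with $\zeta\in L_m$ and $\beta\in\{0,1\}^{2\ell}$, which have length $d-\ell-2$. Call the coordinates occupied by $\zeta$ the {\em main} coordinates. Let $r:=[z_1\ge1]$.

Fix $\zeta$, and let $e:=\up01\zeta$. All the other cones in the own families of $r$ and of $e$ miss $\xi$. So both $r$ and $e$ decide $Y(\xi)$. Their apexes are incomparable, so they decide it in the same way, and after complementing we may assume that both accept it. Thus $Y(\xi)$ contains a witness $t_r$ of $r$ and a witness $t_e$ of $e$ in their own families. Since $2^{2\ell}>S^2$, two different words $\beta$ give the same pair $(t_r,t_e)$. Put $t(\zeta):=t_r\cup t_e$, which is free by Lemma~\ref{lem-facts}(2).

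Let $j$ be a coordinate of $\xi$ at which these two words differ. The cones $[z_j\ge1]$ and $q:=[z_j\le0]$ form a dual family. Each of them misses one of the two words, so neither accepts $t(\zeta)$. The first one is compatible with $r$, so it does not reject $t(\zeta)$ either. Hence $q$ rejects $t(\zeta)$, and $B\bac t(\zeta)$ contains a witness $t_q$ of $q$ in its own family.

There are at most $2\ell S^2$ triples $(j,t_r,t_q)$. Fix one that occurs for at least $3^m/(2\ell S^2)$ words $\zeta$. The interval
\[
R:=\{Y;\;t_r\seb Y\seb B\bac t_q\}
\]
is a Boolean lattice, and contains $t(\zeta)$ for these words.

Each $Y\in R$ is accepted by $r$ and rejected by $q$, so it is free. Call a cone {\em main} if it only restricts main coordinates. By Lemma~\ref{lem-cones}(1), main upper cones are compatible with $r$ and main lower cones are compatible with $q$. So on $R$ the former never reject and the latter never accept.

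Let $Y\in R$, and let $i$ be a main coordinate. By Lemma~\ref{lem-facts}(1) and (3), for each $v\in\{0,1\}$ exactly one of the following holds: $[z_i\ge v+1]$ accepts $Y$, or $[z_i\le v]$ rejects $Y$. Moreover, $[z_i\ge2]$ and $[z_i\le0]$ are compatible, so they do not both decide $Y$. Hence there is a unique $\varphi_i(Y)\in\{0,1,2\}$ such that $[z_i\ge v]$ accepts $Y$ iff $\varphi_i(Y)\ge v$, and $[z_i\le v]$ rejects $Y$ iff $\varphi_i(Y)\le v$. This defines a monotone map $\varphi:R\to L_m$.

Now take a main upper cone, with $a$ in the main coordinates of its apex. Applying Lemma~\ref{lem-facts}(1) and (3) to its own family, we see that it accepts $Y\in R$ iff $\varphi(Y)\ge a$. By Lemma~\ref{lem-facts}(4), each minimal member of $\{Y\in R;\varphi(Y)\ge a\}$ is the union of $t_r$ with a witness of this cone in its own family. So there are at most $S$ minimal members. The same argument, applied to complements and to a main lower cone, bounds the maximal members of $\{Y\in R;\varphi(Y)\le a\}$. For $a=0\ldots0$ in the first case, and $a=2\ldots2$ in the second, there is just one.

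Finally, $\varphi(t(\zeta))=\zeta$ whenever $t(\zeta)\in R$. Indeed, a main cone $[z_i\ge v]$ that misses $11\zeta$ does not accept $Y(\xi)\supseteq t(\zeta)$. A main cone $[z_i\le v]$ that misses $11\zeta$ belongs to the own family of $\up01\zeta$, so it does not reject $t(\zeta)$. \qed
\end{proof}

%----------------------------------
\section{No economic specification of the grid}

\begin{example}\label{ex-star}
Give each coordinate $i\in[d]$ two players $u_i,v_i$. Represent the letters $0,1,2$ by $\emptyset$, $\{u_i\}$ and $\{u_i,v_i\}$. A monotone map must also give a value to the fourth state $\{v_i\}$, which we call a {\em star}. If stars always count as $0$, then $\{Y;\varphi(Y)\le1\ldots1\}$ has $2^d$ maximal members. If they always count as $2$, then $\{Y;\varphi(Y)\ge1\ldots1\}$ has $2^d$ minimal members.
\end{example}

We will find many stars inside an arbitrary economic map, and show that they cause an exponential growth even if their values depend on all the other players.

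Suppose, for contradiction, that we have a sequence of $S$-economic maps $\varphi:\cP(B)\to L_d$ with $d\to\infty$ and $\log S=o(d)$. Until the end of the proof of Theorem~\ref{teo-map}, all asymptotic notation refers to this sequence; none of it depends on $|B|$. A subset of a finite set is {\em large} if it contains a fraction $2^{-o(d)}$ of it. We will use that there are only $2^{o(d)}$ subsets of $[d]$ of size at most $u$, if $u=o(d)$.

A {\em subcube} is a nonempty interval $C$ of $\cP(B)$. It is determined by its set $\Lit(C)$ of {\em literals}, which are conditions ``$b\in Y$'' or ``$b\notin Y$'' that {\em fix} a player $b$. We write $\varphi_I$ for the restriction of $\varphi(\cdot)$ to the coordinates in $I\seb[d]$.

\begin{lemma}\label{lem-list}
For each $I\seb[d]$ and $\xi\in\{0,1,2\}^I$ there is a list of at most $S^2$ subcubes on which $\varphi_I=\xi$, such that every subcube on which $\varphi_I=\xi$ is contained in one of them.
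\end{lemma}

\begin{proof}
Extend $\xi$ by $0$'s to a word $a$, and by $2$'s to a word $b$. List the nonempty intervals that go from a minimal member of $\{Y;\varphi(Y)\ge a\}$ to a maximal member of $\{Y;\varphi(Y)\le b\}$. \qed
\end{proof}

We call these subcubes {\em listed for $I$}. There are at most $3^{|I|}S^2$ of them, and each one determines its $\xi$.

\begin{definition}
A map $\Psi:L_d\to\cP(B)$ is {\em separable} if, for each $b\in B$, whether $b\in\Psi(x)$ depends on at most one letter of $x$.
\end{definition}

\begin{lemma}\label{lem-sep}
There are a separable map $\Psi$ and a large set $E'\seb L_d$ such that $\varphi(\Psi(x))=x$ for all $x\in E'$.
\end{lemma}

\begin{proof}
Let $E$ be the set of values of $\varphi$. For $x\in E$ choose a maximal subcube $Q(x)$ on which $\varphi=x$, and write $\Lit(x):=\Lit(Q(x))$. If one literal is dropped from $Q(x)$, then some $\varphi_i$ ceases to be constant. Choose one such $i$ as the {\em owner} of this literal, and let $\Lit(x,i)$ be the set of the literals owned by $i$. For each $I\seb[d]$ choose a subcube $Q_I(x)\supseteq Q(x)$ listed for $I$. Since $\varphi_I$ is constant on it,
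\begin{equation}\label{eq-own}
\Lit(x,i)\seb\Lit(Q_I(x))\seb\Lit(x)\qquad\mbox{for all }i\in I.
\end{equation}
For $x,x'\in E$ put
\[
\Err(x,x'):=\{i\in[d];\;x_i=x'_i\mbox{ and }\Lit(x,i)\not\seb\Lit(x')\}.
\]
If $Q_I(x)=Q_I(x')$, then $x$ and $x'$ agree on $I$, and by (\ref{eq-own}) the set $I$ is disjoint from $\Err(x,x')$.

\smallskip
{\em Step 1: a large class with few errors.} Let $u:=\lceil\sqrt{d\,(4\ln S+\ln d)}\,\rceil=o(d)$. Call a pair $(x,x')\in E^2$ {\em bad} if $|\Err(x,x')|\ge u$. Choose $(I,x,x')$ uniformly among the triples such that $|I|=u$ and $x,x'\in L_d$ agree on $I$. Given $x$ and $x'$, the set $I$ is uniform among the $u$-subsets of the coordinates where they agree. So, for a bad pair, $I$ avoids $\Err(x,x')$ with probability at most $(1-u/d)^u\le1/(dS^4)$. Each $I$ occurs in $3^{2d-u}$ triples. Hence there is an $I$ with $|I|=u$ for which at most $3^{2d-u}/(dS^4)$ bad pairs satisfy $Q_I(x)=Q_I(x')$.

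The map $Q_I$ divides $E$ into at most $3^uS^2$ classes. The classes with at least $|E|/(2\cdot3^uS^2)$ members cover at least half of $E$. By the Cauchy--Schwarz inequality, the number of ordered pairs inside these classes is at least
\[
(|E|/2)^2/(3^uS^2)\ge3^{2d-u}/(4S^4).
\]
So in one of them, $\cK$, the fraction of bad pairs is at most $4/d$. The class $\cK$ is large in $L_d$. From now on let $x'$ be uniform in $\cK$. For an independent uniform $x\in\cK$, the mean of $|\Err(x,x')|$ is at most $u+4$.

\smallskip
{\em Step 2: a separable map.} Call two distinct coordinates $i,j$ a {\em skewed} pair if $\Pr[x'_i=v,\,x'_j=w]<1/10$ for some letters $v,w$. The entropy of $(x'_i,x'_j)$ is then below $2\log3$ by a positive absolute constant. The entropy of $x'$ is $d\log3-o(d)$. By subadditivity, a maximal family of disjoint skewed pairs therefore covers only $o(d)$ coordinates. Let $K_0$ be the set of the other coordinates. It contains no skewed pair, and in particular $\Pr[x'_i=v]\ge1/10$ for all $i\in K_0$ and all $v$.

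For $i\in K_0$, say that $(i,v)$ {\em predicts} a literal if the probability that $x'_i=v$ and the literal is not in $\Lit(x')$ is less than $1/20$. Suppose that $(i,v)$ and $(j,w)$ predict opposite literals. Since $\Lit(x')$ never contains both, $\Pr[x'_i=v,\,x'_j=w]<1/10$. So $i=j$ and $v\ne w$.

Define $\Psi_0(x)$ player by player. If both literals of $b$ are predicted, then all the pairs that predict either of them have the same coordinate $i$. In this case put $b\in\Psi_0(x)$ iff $(i,x_i)$ predicts ``$b\in Y$''. Otherwise give $b$ a constant state, which satisfies its predicted literal if there is one. Then $\Psi_0$ is separable, and $\Psi_0(x)$ satisfies every literal predicted by some $(i,x_i)$.

\smallskip
{\em Step 3: the exceptions.} For $x\in\cK$ let $J(x)$ consist of the coordinates outside $K_0$, and of those with $\Pr[i\in\Err(x,x')]\ge1/20$. If $i\notin J(x)$, then $(i,x_i)$ predicts all of $\Lit(x,i)$. The mean of $|J(x)|$ over $\cK$ is at most $d-|K_0|+20(u+4)=o(d)$. So $|J(x)|$ is at most twice this bound on at least half of $\cK$. On that half, the pair $(J(x),Q_{J(x)}(x))$ takes only $2^{o(d)}$ values. Let $E'$ be a large set on which it is constant, equal to $(J,C)$.

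Obtain $\Psi$ from $\Psi_0$ by giving each player fixed by $C$ the state that $C$ demands. It is still separable. Let $x\in E'$. The literals of $C$ belong to $\Lit(x)$, and $\Psi(x)$ satisfies them. By (\ref{eq-own}), any other literal of $\Lit(x)$ has its owner outside $J$, so $\Psi_0(x)$ satisfies it. Its player is not fixed by $C$, so $\Psi(x)$ satisfies it too. Hence $\Psi(x)\in Q(x)$, and $\varphi(\Psi(x))=x$. \qed
\end{proof}

The next lemma recovers the four states of Example~\ref{ex-star}, and shows that most stars can be inserted without disturbing the other coordinates.

\begin{lemma}\label{lem-star}
There are a set $K\seb[d]$ with $|K|\ge d/4$, pairwise disjoint sets $Y_*\seb B$ and $D_i\seb B$ for $i\in K$, and subsets $M_i\seb D_i$, with the following property. For $\omega\in\{0,1,2,*\}^K$, let $\sigma(\omega)$ be the union of $Y_*$ and, for each $i\in K$, of
\[
\emptyset,\quad M_i,\quad D_i\quad\mbox{or}\quad D_i\bac M_i,\qquad\mbox{according as }\omega_i\mbox{ is }0,\ 1,\ 2\mbox{ or }*.
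\]
Then the words $\omega$ such that $\varphi_i(\sigma(\omega))=\omega_i$ whenever $\omega_i\ne*$ form a large subset $\cF$ of $\{0,1,2,*\}^K$.
\end{lemma}

\begin{proof}
Take $\Psi$ and $E'$ from Lemma~\ref{lem-sep}. Let $D_i$ be the set of players whose membership in $\Psi(x)$ really depends on $x_i$. Let $M_i:=\Psi(x)\cap D_i$, where $x_i=1$.

Consider pairs $(x,\pi)$ with $x\in E'$ and $\pi\in\{0,1,2,*\}^d$. For $v\in\{0,1,2\}$ put $I_v:=\{i;\pi_i=v\}$, and choose a subcube $C_v\ni\Psi(x)$ listed for $I_v$. Let $J_v$ be the set of the $j\notin I_v$ such that $C_v$ fixes some player of $D_j$. For each such $j$, the condition $\Psi(x)\in C_v$ excludes at least one value of $x_j$. Hence, for given $\pi$, $v$ and $u$, the number of $x\in E'$ with $|J_v|\ge u$ is at most
\[
3^{|I_v|}S^2\cdot3^{d-|I_v|}(2/3)^u=3^dS^2(2/3)^u.
\]
Choose $u=o(d)$ so that this is at most $|E'|/6$. Call $(x,\pi)$ {\em good} if $x\in E'$ and $J:=J_0\cup J_1\cup J_2$ has at most $3u$ members. The good pairs form a large subset of all the $12^d$ pairs.

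View a pair as a word over the twelve letters $(x_i,\pi_i)$. Call the four letters $(0,0)$, $(1,1)$, $(2,2)$ and $(1,*)$ {\em active}. By Hoeffding's inequality \cite{Hoe63}, only an exponentially small fraction of the words have fewer than $3d/10$ active letters, and we discard these. A {\em record} consists of a set $K\seb[d]$ and of a letter for each coordinate outside $K$, at most $3u$ of these letters being active. It has $4^{|K|}$ {\em completions}, obtained by filling $K$ with active letters. Each word is a completion of only $2^{o(d)}$ records, so all the records together have at most $12^d2^{o(d)}$ completions.

Assign to each remaining good pair the record that it completes with $K$ equal to its set of active coordinates outside $J$. Here $|K|\ge3d/10-3u\ge d/4$. By the count above, some record with $|K|\ge d/4$ is assigned to a large subset of its completions. Fix this record. It determines $Y_*:=\Psi(x)\bac\bigcup_{i\in K}D_i$, and a completion is determined by the restriction $\omega$ of $\pi$ to $K$.

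Let $(x,\pi)$ be assigned to this record, and let $v\in\{0,1,2\}$. Obtain $\sigma_v$ from $\sigma(\omega)$ by putting back $\Psi(x)\cap D_i$ in each $D_i$ with $i\in K\cap I_v$. Then $\sigma_v$ differs from $\Psi(x)$ only inside sets $D_j$ with $j\in K\bac I_v$, and $C_v$ fixes no player of these sets. So $\sigma_v\in C_v$, and $\varphi_i(\sigma_v)=x_i=v$ for $i\in K\cap I_v$. Now $\sigma(\omega)\seb\sigma_0$, $\sigma(\omega)=\sigma_1$ and $\sigma(\omega)\supseteq\sigma_2$. By monotonicity, $\omega\in\cF$. \qed
\end{proof}

\begin{theorem}\label{teo-map}
There is a constant $c_1>0$ such that, for all large $d$ and every finite $B$, each $S$-economic map $\varphi:\cP(B)\to L_d$ has $S\ge2^{c_1d}$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence as supposed above, and Lemma~\ref{lem-star} applies. Put $k:=|K|\ge d/4$ and $\varepsilon:=1/1000$. By Hoeffding's inequality, $\cF$ remains large if we keep only the words in which each letter occurs between $(1/4-\varepsilon/2)k$ and $(1/4+\varepsilon/2)k$ times.

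Each star $i$ of a word $\omega$ satisfies $\varphi_i(\sigma(\omega))\ge1$ or $\varphi_i(\sigma(\omega))\le1$. We may replace $\varphi$ by $Y\mapsto2\ldots2-\varphi(B\bac Y)$. This preserves economy and the conclusion of Lemma~\ref{lem-star}, with the letters $0$ and $2$ exchanged and $M_i$ replaced by $D_i\bac M_i$. So, keeping at least half of $\cF$, we may assume that for each $\omega\in\cF$ at least half of the stars satisfy $\varphi_i(\sigma(\omega))\ge1$.

For $\omega\in\cF$ let
\[
I(\omega):=\{i\in K;\;\omega_i\in\{1,*\}\mbox{ and }\varphi_i(\sigma(\omega))\ge1\}.
\]
It contains all the $i$ with $\omega_i=1$. Choose $t(\omega)\seb\sigma(\omega)$ among the at most $S$ minimal members of $\{Y;\varphi_i(Y)\ge1\mbox{ for all }i\in I(\omega)\}$. Let
\[
Z(\omega):=\{i\in K;\;\omega_i=1\mbox{ and }t(\omega)\cap D_i=\emptyset\}.
\]
We count the words of $\cF$ in two cases.

\smallskip
{\em Case 1: $|Z(\omega)|\ge\varepsilon k$.} Obtain $\omega'$ from $\omega$ by writing $0$ at the coordinates of $Z(\omega)$. Then $t(\omega)\seb\sigma(\omega')\seb\sigma(\omega)$. So $\varphi_i(\sigma(\omega'))$ is at least $1$ at the new zeros, and is $0$ at the old ones. Therefore $\omega'$ determines $Z(\omega)$, and hence $\omega$. But $\omega'$ has at least $(1/4+\varepsilon/2)k$ zeros. By Hoeffding's inequality, at most $4^ke^{-\varepsilon^2k/2}$ words fall under this case.

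\smallskip
{\em Case 2: $|Z(\omega)|<\varepsilon k$.} Obtain $\omega''$ from $\omega$ by writing $1$ at all the coordinates of $I(\omega)$. The ones of $\omega''$ are exactly $I(\omega)$. Let $i\in I(\omega)\bac Z(\omega)$. If $\omega_i=1$, then $t(\omega)\cap D_i$ is a nonempty subset of $M_i$. If $\omega_i=*$, it is disjoint from $M_i$. So $\omega''$, $t(\omega)$ and $Z(\omega)$ together determine $\omega$.

The word $\omega''$ has at most $(1/8+\varepsilon/4)k\le k/7$ stars. By Hoeffding's inequality, there are at most $4^ke^{-2(3/28)^2k}\le4^ke^{-0.02k}$ such words. Given $\omega''$, there are at most $S$ choices for $t(\omega)$, and at most $(e/\varepsilon)^{\varepsilon k}\le e^{0.008k}$ choices for $Z(\omega)$. So at most $4^kSe^{-0.012k}$ words fall under this case.

\smallskip
Since $\log S=o(k)$, both cases together cover an exponentially small fraction of the $4^k$ words. This contradicts the largeness of $\cF$. \qed
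\end{proof}

Together with Section 4, this gives the lower bound for the grid.

\begin{theorem}\label{teo-grid}
There is a constant $c_2>0$ such that, for all large $d$, every translation of $L_d$ has cost at least $2^{c_2d}$.
\end{theorem}

\begin{proof}
Let $S$ be the maximum of $1$ and the cost, and let $\ell$ be the least integer with $2^\ell>S$. If $\ell>d/10$, then $S\ge2^{d/10-1}$. Otherwise $m:=d-3\ell-4\ge d/2$ for $d\ge20$. Then Lemma~\ref{lem-map} and Theorem~\ref{teo-map} give $dS^2\ge2\ell S^2\ge2^{c_1d/2}$. \qed
\end{proof}

From Theorem~\ref{teo-grid}, Corollary~\ref{cor-grid} and Lemma~\ref{lem-up} we obtain our main result.

\begin{theorem}\label{teo-main}
There is a constant $c>0$ such that the following holds for all large $n$. Every translation for $n$ players, in the sense of Definition~\ref{def-tr}, sends some decisive regular game with at most $2n$ shift-minimal winning coalitions to a simple game with at least $2^{cn}$ minimal winning coalitions outside the padding. The least possible cost of a translation is thus between $2^{cn}$ and $2^n$.
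\end{theorem}

It does not help to translate into pairs of hypergraphs instead of games. Recall that a pair $(\cK_1,\cK_2)$ over $B$ is {\em dual} if, for each $Y\seb B$, exactly one of $Y\in\nu(\cK_1)$ and $B\bac Y\in\nu(\cK_2)$ holds.

\begin{corollary}\label{cor-pairs}
Let $d$ be large. Fix hypergraphs $\cG_1,\cG_2$ over a finite set $B$, and hypergraphs $T_1(e),T_2(e)$ over $B$ for each cone $e$ of $L_d$. Suppose that, for each subfamily $\cH$ of a dual family, the pair $(T_1(\cH)\cup\cG_1,\,T_2(\cH)\cup\cG_2)$ is dual iff $\cH$ is the whole dual family. Then some dual family $\cH$ with at most $2d$ cones satisfies
\[
|\mu(T_1(\cH)\cup\cG_1)\bac\cG_1|+|\mu(T_2(\cH)\cup\cG_2)\bac\cG_2|\ge2^{c_2d}.
\]
\end{corollary}

\begin{proof}
We use the standard passage from duality to self-duality. Add a new player $u$ to each member of the first hypergraph, and a new player $v$ to each member of the second. Take the union, and add $\{u,v\}$ to the padding. The resulting game is decisive iff the pair is dual. So we have a translation of $L_d$, and Theorem~\ref{teo-grid} applies. \qed
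\end{proof}

%----------------------------------
\section{Conclusions}

The Boolean structure fits into the regular one at the price of one coalition per coalition \cite{PR13}. Theorem~\ref{teo-main} shows that the way back costs $2^{\Theta(n)}$. In the measures of \cite{PR13}, a regular game of size at most $2n^2$ is turned into a simple game of exponential size. With respect to translations, then, regular games are strictly more eloquent than simple games.

The difficulty does not come from properness or from strongness alone, as Lemma~\ref{lem-halves} shows. It appears when one construction has to respect both. Nor does it need the whole shift order. Triples of players that contribute exactly one member to a coalition are enough: they behave as voters with three ordered options, and Boolean players that imitate many such voters inevitably offer them a fourth.

Two questions remain. We have not tried to optimize the constant $c$, and our proof makes it very small; the true exponential rate is unknown. More importantly, our argument uses in an essential way that each coalition is translated in the same manner whatever game it belongs to. It does not exclude a polynomial reduction that adapts the encoding to the whole input, or one that asks several questions. Whether the decisive problems for regular and for simple games are polynomially equivalent in that wider sense is left open.

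%----------------------------------
\end{document}
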